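# Order-Optimal Sensorless Position Control of Non-Salient PMSMs Down to Standstill, with Uncertain Parameters and Unknown Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately a non-salient Permanent Magnet Synchronous Machine can be positioned from its currents alone when the signal errors are small. Resistance, inductance, flux and inertia are only known to lie in given intervals. The load is an unknown Lipschitz function of time, position and speed, with known bounds. The reference is smooth with bounded derivatives, and may reverse or stop. For any bounded set of initial conditions and any sufficiently large voltage limit $U$, we construct a sampled controller-observer that closes the whole position loop. Under small voltage errors of size $\varepsilon$, its asymptotic position error is at most of order $\varepsilon/(\omega_{\min}+\varepsilon^{2/5}U^{1/5})$, where $\omega_{\min}\ge0$ bounds the reference speed from below. No controller achieves a better order in the worst case, even with exact knowledge of the machine. If standstill is allowed and the currents are measured with a small error $\eta$, the optimal order is $\varepsilon^{3/5}U^{-1/5}+\eta^{1/2}$. Without errors, tracking is exact and exponential, with a sampling period that tends to zero. Finally, vibration is unavoidable at standstill: a controller that lets the shaft come to rest has a worst-case error that does not vanish as $\varepsilon\to0^+$.

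**Keywords:** Sensorless Control · Nonlinear Observers · Signal Injection · Fundamental Limitations

## 1 Introduction

A non-salient Permanent Magnet Synchronous Machine (PMSM) reveals its rotor position only through the back-EMF, which vanishes with the speed. Its steady states at rest are therefore unobservable [1, 2]. Two questions arise for anyone who wants to remove the encoder:

- Can the machine be controlled through reversals and at rest, when neither its parameters nor its load are known?
- What accuracy is possible, given that the inverter never applies exactly the commanded voltage?

Most rigorous results concern a rotor that keeps turning. The observers of [3, 4, 5] exploit the fact that the rotor flux lies on a circle, and need the resistance and the inductance. Unknown resistance is studied in [6], where it is shown to produce indistinguishable solutions. The observers of [7, 8] use no mechanical model, and require a speed of constant sign that stays away from zero. The recent window regression of [9] avoids the electrical parameters, and is analyzed at locally constant non-zero speed.

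Our starting point is the work of Bosso, Tilli and Conficoni [10]. They design the observer together with a current controller, whose injection excites the unknown resistance without producing torque. They obtain regional practical stability with no mechanical model. Their inductance is known, their speed is assumed to stay away from zero, and the speed loop is left out of the analysis.

At rest, high-frequency injection normally relies on geometric or saturation-induced saliency [11]. Without saliency, position regulation is proved in [12] when the speed is measured. The low-frequency injection methods of [13, 14] detect the back-EMF of small rotor oscillations, and we use the same physical effect. We know of no closed-loop guarantee for such methods from an arbitrary rotor angle with all parameters uncertain. Nor do we know of a quantitative limit on accuracy that applies to every controller.

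This paper answers both questions for Lipschitz loads, bounded initial conditions, a sufficiently large voltage limit $U$ and small errors. Let $\varphi$ be the magnet flux, $\beta$ the gain from voltage to rotor jerk, and $\varepsilon$ the bound on the voltage error. With exact current measurements, the best worst-case position error is of order

$$
\frac{\varepsilon}{\varphi\,(\omega_{\min}+\omega_c)},\qquad \omega_c=\Big(\frac{\varepsilon}{\varphi}\Big)^{2/5}(\beta U)^{1/5}.
$$

This is the familiar ratio of voltage error to back-EMF, with the speed increased by $\omega_c$. The constant factors depend only on the relative width of the parameter intervals. In particular, the size of the resistance and of the load does not enter.

The exponent has a simple explanation. Shaking the rotor with period $h$ displaces it by about $\beta Uh^3$. The resulting back-EMF locates it to within about $\varepsilon/(\varphi\beta Uh^2)$, and balancing the two errors gives the power $3/5$. The difficulty is to reach this accuracy when the much larger resistive and inductive drops are unknown, as are the magnet polarity and the motion itself. We show that a single period of a suitable probe separates all these effects.

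Section 2 contains two auxiliary lemmas, and Section 3 states the problem. Section 4 presents and analyzes the controller-observer, and Section 5 proves the matching lower bounds. Section 6 evaluates the resulting scales for one motor, and Section 7 concludes.

## 2 Notation and Useful Results

### 2.1 Notation

Planar vectors are complex numbers, with imaginary unit $j$ and inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $|\theta|_{2\pi}$ is the distance from $\theta$ to $2\pi\mathbb Z$. Dots denote derivatives in the time $t$, and primes denote derivatives in other variables. Differential relations hold almost everywhere.

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the uncertainty ratio $\kappa$ of Assumption 1.

### 2.2 A Probing Waveform

Define

$$
W(\tau)=\frac{(e^{2\pi j\tau}-1)^3}{54(2\pi)^3}.
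$$

The functions $W,W',W''$ vanish at the integers. They and $W'''$ have modulus at most one.

**Lemma 1.** *There is an absolute constant $c>0$ with the following property. Let $e_1,e_2$ be unit complex numbers and $\psi=\langle e_2,W\rangle$. For all real $k_1,\dots,k_6$ and all real polynomials $\Pi$ of degree at most $8$,*

$$
\big\|k_1\langle e_1,W''\rangle+k_2\langle e_1,W'\rangle+(k_3+k_4\tau+k_5\tau^2)\psi+k_6\psi^2-\Pi\big\|\ge c\sum_{l}|k_l| .
$$

*Proof.* The distance from the space of such polynomials is continuous in $(e_1,e_2,k)$ and homogeneous in $k$. By compactness, it suffices to show that it vanishes only for $k=0$.

The functions $\tau^ae^{2\pi jm\tau}$ are linearly independent, and $\psi$ is a trigonometric polynomial of degree $3$ with non-zero coefficients at $m=1,2,3$. Frequency $m=6$ gives $k_6=0$. The terms $\tau e^{2\pi j\tau}$ and $\tau^2e^{2\pi j\tau}$ give $k_4=k_5=0$. What remains at $m=1,2$ is

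$$
\bar e_1\big(-(2\pi m)^2k_1+2\pi jmk_2\big)+\bar e_2k_3=0 .
$$

Subtracting the two equations gives $-12\pi^2k_1+2\pi jk_2=0$. Hence $k_1=k_2=0$, and then $k_3=0$. ∎

### 2.3 A Bounded Feedback for the Triple Integrator

We use a variant of Korobov's controllability function [15], also known as an implicit Lyapunov function [16]. Its cubic accuracy under sampling is familiar from third-order sliding modes [17]. The factor $\gamma$ below serves to make the transient bounds independent of the gain.

Fix $\Gamma\ge1$. For $\sigma\in\mathbb R^3$ and $N>0$, put

$$
\gamma(N)=\frac{\Gamma}{\sqrt{1+\Gamma^2N}},\qquad
\xi(\sigma,N)=\frac1{\gamma(N)}\Big(\frac{\sigma_1}{N^3},\frac{\sigma_2}{N^2},\frac{\sigma_3}{N}\Big),\qquad
P=\begin{pmatrix}1&2&1\\2&5&3\\1&3&3\end{pmatrix}>0 .
$$

Note that

$$
(1+N)^{-1/2}\le\gamma(N)\le\min\{\Gamma,N^{-1/2}\}. \tag{1}
$$

Let $\Lambda=\operatorname{diag}(3,2,1)$ and $q=-N\gamma'/\gamma\in[0,\tfrac12]$. Then

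$$
N\partial_N\xi=-(\Lambda-q)\xi,\qquad N\partial_N(\xi^TP\xi)=-\Theta,\qquad \Theta:=\xi^T(P\Lambda+\Lambda P-2qP)\xi. \tag{2}
$$

The matrix $P\Lambda+\Lambda P-P$ has leading minors $5,11,6$. Hence $c\,\xi^TP\xi\le\Theta\le C\,\xi^TP\xi$.

For $\sigma\ne0$, the quantity $\xi^TP\xi$ thus decreases strictly in $N$, from $\infty$ to $0$. Let $N(\sigma)$ be the value at which it equals one, and set

$$
s(\sigma)=\xi_1+3\xi_2+3\xi_3,\qquad \xi=\xi(\sigma,N(\sigma)).
$$

Put $N(0)=s(0)=0$. The function $N$ is continuous, and smooth away from the origin. Since $s$ is the third entry of $P\xi$, the Cauchy–Schwarz inequality gives $|s|\le\sqrt3$.

**Lemma 2.** *Write $N=N(\sigma)$, let $l$ range over $1,2,3$, and let $M\ge1$, $H>0$.*

*a) It holds $|\sigma_l|\le C\min\{\Gamma N^{4-l},N^{7/2-l}\}$. On bounded sets of $\sigma$, $N$ is bounded independently of $\Gamma$.*

*b) If $|\sigma_l|\le M\Gamma H^{4-l}$ for all $l$, then $N\le CMH$, provided that $CM\Gamma^2H\le1$.*

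*c) There is $K=K(M,\kappa)\ge1$ such that the following holds. Let*

$$
\dot\sigma_1=\sigma_2,\qquad\dot\sigma_2=\sigma_3,\qquad\dot\sigma_3=-\kappa'\Gamma s(\hat\sigma)+g,\qquad 1\le\kappa'\le\kappa,\quad |g|\le G .
$$

*Then $\dot N\le-c$ whenever*

$$
N\ge KH,\qquad K\Gamma^2H\le1,\qquad \Gamma\ge2G^2\sqrt{1+N},\qquad |\hat\sigma_l-\sigma_l|\le M\Gamma HN^{3-l}\ \text{ for all } l.
$$

*Proof.* Part a) follows from (1), since $\xi^TP\xi=1$ bounds $\xi$, and $N\gamma(N)\to\infty$ uniformly in $\Gamma$. For b), evaluate $\xi$ at the value $CMH$ of its second argument. There $\gamma\ge\Gamma/\sqrt2$, so $\xi^TP\xi\le1$ if $C$ is large.

For c), a direct computation gives $2\xi^TP(\xi_2,\xi_3,0)^T=s^2-\xi^TP\xi$. Differentiating $\xi^TP\xi=1$ in time, and using $\gamma\le\Gamma$, we obtain

$$
\Theta\dot N=s^2-1+\frac{2s\dot\sigma_3}{\gamma}
\le-1-\frac\Gamma\gamma s^2+\frac{2G|s|}\gamma+2\sqrt3\,\kappa\frac\Gamma\gamma|s(\hat\sigma)-s(\sigma)| .
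$$

The second and third terms sum to at most $G^2/(\Gamma\gamma)\le\frac12$.

For the last term, let $e=|\xi(\hat\sigma-\sigma,N)|$. The hypotheses give

$$
e\le\frac\Gamma\gamma e\le\sqrt3M\,\frac{\Gamma^2}{\gamma^2}\frac HN=\sqrt3M\Big(\frac HN+\Gamma^2H\Big)\le\frac{2\sqrt3M}{K}.
$$

By (2), $\log(\xi^TP\xi)$ decreases in $\log N$ at a rate of at least $c$. So for small $e$ we have $|\log N(\hat\sigma)-\log N|\le Ce$. The first identity in (2) then yields $|s(\hat\sigma)-s(\sigma)|\le Ce$. For large $K$ the last term is at most $\frac14$, so $\Theta\dot N\le-\frac14$. ∎

## 3 Model Formulation and Problem Statement

Let $\theta$ and $\omega$ be the electrical angle and speed, and let $\zeta=e^{j\theta}$. The rotor flux is $x=\varphi\zeta$. For a vector $i$, write $i_d=\langle\zeta,i\rangle$ and $i_q=\langle j\zeta,i\rangle$. In the static frame, the machine obeys

$$
L\frac{di}{dt}=-Ri+u+n-\dot x,\qquad \dot\theta=\omega,\qquad\dot\omega=b\,i_q-d(t,\theta,\omega),\qquad y=i+\nu. \tag{3}
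$$

Here $u$ is the commanded voltage, $n$ is the voltage error, and $y$ is the only measurement. The constant $b$ equals $3p^2\varphi/(2J)$, for $p$ pole pairs and inertia $J$. The function $d$ collects all load and friction terms. With $\beta=b/L$, differentiation gives

$$
\dddot\theta=\beta u_q+g_0,\qquad g_0=\beta(n_q-Ri_q-L\omega i_d-\varphi\omega)-\frac{d}{dt}\,d(t,\theta,\omega), \tag{4}
$$

$$
L\frac{di_d}{dt}=u_d+g_1,\qquad g_1=n_d-Ri_d+L\omega i_q. \tag{5}
$$

**Assumption 1.** *Positive numbers $R_0,L_0,\varphi_0,\beta_0$ and $\kappa\ge1$ are known, such that $R/R_0$, $L/L_0$, $\varphi/\varphi_0$ and $\beta/\beta_0$ lie in $[1,\kappa]$.*

**Assumption 2.** *Numbers $r>0$, $\omega_{\min}\in[0,r]$ and a positive nondecreasing function $D$ are known, such that:*

*a) for each $\Omega\ge0$, on the set $|\omega|\le\Omega$ the load $d$ is bounded by $D(\Omega)$ and is $D(\Omega)$-Lipschitz in each argument;*

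*b) the reference $\theta^*$ is $\mathcal C^3$, its first three derivatives are bounded by $r$, and $|\dot\theta^*|\ge\omega_{\min}$;*

*c) $|i(0)|\le r$ and $|\omega(0)|\le r$, while $\theta(0)$ is arbitrary.*

**Assumption 3.** *The errors $n,\nu$ are measurable and satisfy $|n|\le\varepsilon$, $|\nu|\le\eta$ at all times, with known $\varepsilon,\eta\in[0,1]$. The input must satisfy $|u|\le U$.*

The choice $\omega_{\min}=0$ allows reversals and permanent standstill. Nothing is assumed about the actual speed after $t=0$. The load class contains viscous friction, propeller drag, cogging and time-varying torques. It does not contain discontinuous friction.

A *controller* is any deterministic causal map from $(y,\theta^*)$ to inputs with $|u|\le U$, for which closed-loop solutions exist on $[0,\infty)$. Its worst-case error over a class of scenarios is

$$
\mathrm{Err}=\sup\ \limsup_{t\to\infty}|\theta(t)-\theta^*(t)|_{2\pi},
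$$

where the supremum covers all closed-loop solutions in the class. The problem is to minimize $\mathrm{Err}$. The answer involves the scales

$$
\omega_c=\Big(\frac\varepsilon\varphi\Big)^{2/5}(\beta U)^{1/5},\qquad
\ell_u=\frac{\varepsilon}{\varphi(\omega_{\min}+\omega_c)},\qquad
\ell_y=\Big(\frac{L\eta}{\varphi}\Big)^{1/2}, \tag{6}
$$

with $\ell_u=0$ when $\varepsilon=0$.

## 4 The Proposed Scheme

We call $(R_0,L_0,\varphi_0,\beta_0,\kappa,r,D)$ the *data*. In this section, "$U$ large" refers to a threshold that depends only on the data. The phrase "$h$ small" and the symbol $O(\cdot)$ may depend on the data and on $U$.

Time is divided into windows $[t_k,t_{k+1})$ of length $h$. On each window we apply a held feedback term and a probe:

$$
u(t)=v_k+AW'''\Big(\frac{t-t_k}h\Big),\qquad A=\frac U2,\qquad |v_k|\le2V. \tag{7}
$$

The constant $V$ will depend only on the data, so $|u|\le U$ for $U$ large. The probe is fixed in the stator frame and uses no estimate.

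### 4.1 A Single-Window Observer

For candidate values $\hat R,\hat L,\hat\varphi$ and a candidate initial stator flux $\hat\Psi\in\mathbb C$, define

$$
\hat x(t)=\hat\Psi+\int_{t_k}^t(u-\hat Ry)\,dt'-\hat Ly(t),\qquad
\mathcal J=\frac1h\int_{t_k}^{t_{k+1}}\big(|\hat x|^2-\hat\varphi^2\big)^2dt. \tag{8}
$$

The observer takes any minimizer of $\mathcal J$ with $\hat R,\hat L,\hat\varphi$ in the intervals of Assumption 1. It returns $\hat\theta_{k+1}=\arg\hat x(t_{k+1})$, with $\arg0=0$.

A minimizer exists because $\mathcal J$ is coercive in $\hat\Psi$. The cost expresses the circle constraint used in [3–6]. It is a quartic polynomial in five real variables, whose coefficients are produced by finitely many integrators.

**Lemma 3.** *Let $\Omega,I,V$ depend only on the data. There is $c_1=c_1(\kappa)\in(0,1]$ such that the following holds for $U$ large and $h$ small. Suppose that (7) is applied and that $|\omega|\le\Omega$, $|i|\le I$ on the window. Put*

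$$
\mu=\varepsilon h+L_0\eta,\qquad\rho=\beta Ah^3,\qquad
S=\begin{cases}\rho+h|\omega(t_k)|&\text{if }|i_d(t_k)|\le Ah/L_0,\\ \rho&\text{otherwise.}\end{cases}
$$

*If $\mu\le c_1\varphi S^2$, then every minimizer satisfies*

$$
|\hat\theta_{k+1}-\theta(t_{k+1})|_{2\pi}\le\frac{C\mu}{\varphi S},\qquad
|\hat L-L|\le\frac{CL\mu}{Ah},\qquad
|\hat R-R|\le\frac{CL\mu}{Ah^2},\qquad
|\hat\varphi-\varphi|\le\frac{C\mu}{S^2}.
$$

In particular, without errors one window determines $\theta$, $R$, $L$ and $\varphi$ exactly, including the magnet polarity, even if the rotor starts from rest.

*Proof.* Take $t_k=0$, and regard signals as functions of $\tau=t/h\in[0,1]$. Until the last step we use only $\mu\le\varphi S^2=O(h^2)$. Let $\iota\in(0,1)$ be a small constant, to be chosen depending only on $\kappa$.

*Step 1: the residual.* Integration of (3) gives

$$
Li+x=\text{const}+\int_0^t(u+n-Ri). \tag{9}
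$$

With the true parameters and the true initial flux we thus have $|\hat x-x|\le C\mu$. Hence every minimizer has $\mathcal J^{1/2}\le C\varphi\mu$, and so $\||\hat x|-\hat\varphi\|\le C\mu$.

Fix a minimizer, and let $\lambda=\hat L/L$, $\alpha=1-\lambda$ and $a=\lambda R-\hat R$. Eliminating $Li$ from (8) by means of (9), we find $|\hat x-X|\le C\mu$, where

$$
X=\lambda x+\chi+z,\qquad z=\alpha\int_0^tu+a\int_0^ti,
$$

and $\chi\in\mathbb C$ is constant.

Since $\alpha,a=O(1)$, we have $X=X(0)+O(h)$. Together with $\||X|-\hat\varphi\|\le C\mu$, this gives $\hat\varphi/2\le|X|\le2\hat\varphi$. Therefore $\||X|^2-\hat\varphi^2\|\le C\varphi\mu$.

Write $\chi=(\chi_d+j\chi_q)\zeta(0)$ and $\vartheta=\theta-\theta(0)$. Expanding $|X|^2/2$ yields

$$
\|\lambda\varphi f(\vartheta)+Z-\text{const}\|\le C\varphi\mu, \tag{10}
$$

where

$$
f(\vartheta)=\chi_q\sin\vartheta+\chi_d\cos\vartheta,\qquad
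Z=\langle X(0),z\rangle+\lambda\langle x-x(0),z\rangle+\tfrac12|z|^2 .
$$

*Step 2: an estimate valid at every speed.* Put $a_1=\alpha Ah$, $a_2=aAh^2/L$ and $E=|a_1|+|a_2|=O(h)$. For $U$ large we have $|u|\le2A$ and $L|di/dt|\le2A$. Hence

$$
|z-a\,i(0)\,t|\le2E. \tag{11}
$$

On the window, $Ri+\dot x$ is constant up to $O(h)$. So $i$ is the sum of $(Ah/L)W''$, an affine function, and a term $O(h^2+\varepsilon h)$. It follows that

$$
z=a_1W''+a_2W'+(\text{quadratic polynomial})+O(h)(E+\mu).
$$

By (11) and $x-x(0)=\dot x(0)t+O(h^2)$, the last two terms of $Z$ are quadratic polynomials up to $O(h)E$. Thus

$$
Z=a_1\langle X(0),W''\rangle+a_2\langle X(0),W'\rangle+(\text{quadratic polynomial})+O(h)(E+\mu). \tag{12}
$$

We turn to the motion. Let $\psi=\langle j\zeta(0),W\rangle$ and $Q=Q_1\tau+Q_2\tau^2$, with $Q_1=h\omega(0)$ and $Q_2=h^2\dot\omega(0)/2$. By (4), $\dddot\theta$ differs from $\beta A\psi'''$ by at most a constant that depends on the data, plus $O(h)$. Integrating three times, we obtain for $U$ large and $h$ small

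$$
|\vartheta-Q-\rho\psi|\le\iota\rho. \tag{13}
$$

Define

$$
S_1=\rho+|Q_1|+|Q_2|,\qquad Y=|\chi_q|+|\chi_d|S_1 .
$$

Then $S\le S_1\le(\Omega+1)h$ and $|\vartheta|\le2S_1$. We have the following expansions:

- $f(Q)$ differs from a polynomial of degree $4$ in $Q$ by at most $S_1^5Y=O(h^2)\rho Y$;
- $f'(Q)=\chi_q-\chi_dQ+O(h^2)Y$;
- $f''=-\chi_d+O(h)Y$ on $[-2S_1,2S_1]$.

Taylor's formula at $Q$ and (13) therefore give

$$
\Big|f(\vartheta)-\Pi-\rho(\chi_q-\chi_dQ)\psi+\tfrac12\rho^2\chi_d\psi^2\Big|\le(3\iota+O(h))\,\rho Y, \tag{14}
$$

for a polynomial $\Pi$ of degree at most $8$ in $\tau$.

Insert (12) and (14) in (10), and apply Lemma 1 with $e_1=X(0)/|X(0)|$ and $e_2=j\zeta(0)$. The moduli of the six coefficients sum to at least $c\varphi(E+\rho Y)$. Hence

$$
c(E+\rho Y)\le C\mu+(C\iota+O(h))(E+\rho Y).
$$

For small $\iota$ and $h$, we conclude that

$$
E+\rho Y\le C\mu. \tag{15}
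$$

Take $U$ so large that $LI(\Omega+1)\le\iota A$. Then $|a|Ih\le\iota E/S_1$. By (11), (15) and $\mu\le\varphi S_1^2$,

$$
|a|Ih\le C\iota\varphi S_1,\qquad|z|\le C\mu/S_1\le C\varphi S_1. \tag{16}
$$

*Step 3: the gain from rotation.* We claim that

$$
SY\le C\mu. \tag{17}
$$

This follows from (15) if $S=\rho$, or if $|Q_1|+|Q_2|\le\rho$. In the remaining case, $|i_d(0)|\le Ah/L_0$ and $|Q_1|+|Q_2|\ge S_1/2$.

Since $\langle j\zeta(0),X(0)\rangle=\chi_q$, we have

$$
|\langle X(0),a\,i(0)t\rangle|\le|a|h\big(C\varphi Ah/L_0+|\chi_q|I\big)\le C\varphi E+C\iota\varphi S_1Y .
$$

Using also (11), (15), (16) and $|x-x(0)|\le2\varphi S_1$, we get $|Z|\le C\varphi\mu+C\iota\varphi S_1Y$. Moreover,

$$
\big|f(\vartheta)-\chi_d-\chi_qQ+\tfrac12\chi_dQ^2\big|\le4\rho Y+S_1^3Y .
$$

The normalized polynomial $\bar Q=Q/(|Q_1|+|Q_2|)$ ranges over a compact set of non-constant polynomials. So $1,\bar Q,\bar Q^2$ are linearly independent, uniformly over this set. The distance of $\chi_qQ-\frac12\chi_dQ^2$ from the constants is therefore at least $cS_1Y$. Now (10) and (15) give

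$$
cS_1Y\le C\mu+(C\iota+O(h))S_1Y,
$$

which proves (17) for small $\iota$ and $h$.

*Step 4: conclusion.* By (17), $|\chi|\le C\mu/S^2$. Since $\langle j\zeta,\chi\rangle=f'(\vartheta)$ and $|f'(\vartheta)|\le2Y$, the bounds (16) and (17) give

$$
|\langle j\zeta,\hat x\rangle|\le C\mu/S,\qquad|\hat x-\lambda x|\le C\mu/S^2
$$

on the closed window. For small $c_1$, the second bound implies $\langle\zeta,\hat x\rangle\ge\varphi/(2\kappa)$. The first then gives the angle estimate.

The estimates of $\hat L-L=-\alpha L$ and $\hat R-R=-\alpha R-a$ follow from (15). Finally,

$$
|\hat\varphi-\varphi|\le\||\hat x|-\hat\varphi\|+\sup|\hat x-\lambda x|+|\alpha|\varphi\le C\mu/S^2. \qquad ∎
$$

### 4.2 The Sampled Controller

**Gains.** Let $\delta$ be a lift of the tracking error $\theta-\theta^*$ with $|\delta(0)|\le7$. The gains are chosen from the data in the following order.

1. Choose $B\ge1+|(\delta,\dot\delta,\ddot\delta)(0)|$ for all admissible initial conditions. By Lemma 2a), choose $N_0\ge1$ such that $|\sigma|\le B$ implies $N(\sigma)\le N_0$, for every $\Gamma\ge1$.
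2. By Lemma 2a) and $bi_q=\ddot\delta+\ddot\theta^*+d$, choose $\Omega,I$ such that, for every $\Gamma\ge1$,
$$
N(\delta,\dot\delta,\ddot\delta)\le N_0,\quad|i_d|\le r+1\quad\Longrightarrow\quad|\omega|\le\Omega-1,\quad|i|\le I-1. \tag{18}
$$
3. Choose $G\ge1+r+\sup|g_0|$. Then choose $\Gamma\ge2G^2\sqrt{2+N_0}$ so large that $V:=\Gamma/\beta_0\ge2+2\sup|g_1|$. Both suprema are taken over all admissible scenarios with $|\omega|\le\Omega$ and $|i|\le I$.

For $U$ large, put

$$
m=\lceil(A/V)^{1/3}\rceil,\qquad H=mh,\qquad\rho_0=\beta_0Ah^3 .
$$

Then $\rho_0\le\Gamma H^3\le8\rho_0$ and $\rho_0\le\rho\le\kappa\rho_0$.

**One stage.** A stage is a run of windows of equal length, $t_k=t_0+kh$. Set $\hat\delta_0=0$. For $k\ge1$, let $\hat\delta_k$ be a representative of $\hat\theta_k-\theta^*(t_k)$ modulo $2\pi$ that is nearest to $\hat\delta_{k-1}$.

During the *start-up* $k\le2m$, set $v_k=0$. For $k>2m$, set

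$$
\begin{aligned}
\hat\sigma_k&=\Big(\hat\delta_k,\ \frac{3\hat\delta_k-4\hat\delta_{k-m}+\hat\delta_{k-2m}}{2H},\ \frac{\hat\delta_k-2\hat\delta_{k-m}+\hat\delta_{k-2m}}{H^2}\Big),\\
v_k&=-V\Big(\operatorname{sgn}\langle e^{j\hat\theta_k},y(t_k)\rangle+j\,s(\hat\sigma_k)\Big)e^{j\hat\theta_k}.
\end{aligned} \tag{19}
$$

Since $|s|\le\sqrt3$, we have $|v_k|\le2V$.

**Schedule.** Fix a small constant $c_*=c_*(\kappa)$. Call a period $h$ *admissible* if

$$
\varepsilon h+L_0\eta\le c_*\varphi_0\,\rho_0\,(\rho_0+h\omega_{\min}). \tag{20}
$$

The first stage occupies $[0,T]$ and has period $h_0$, where $T$ and $1/h_0$ are integers. Each later stage lasts one time unit and halves the period. When the halved period would not be admissible, the current stage continues forever instead.

### 4.3 Main Result

**Theorem 1.** *Let Assumptions 1–3 hold. There exist:*

- *constants $c_*$ and $C$ depending only on $\kappa$;*
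- *constants $U_0$ and $T$ depending only on the data;*
- *for each $U\ge U_0$, positive constants $h_0$ and $\varepsilon_0$ depending only on the data and $U$;*

*such that the following holds for all $\varepsilon,\eta\in[0,\varepsilon_0]$. Under the controller-observer (7), (8), (19), (20), every solution is forward complete and satisfies $|u|\le U$, $|\omega|\le\Omega$ and $|i|\le I$. For a fixed lift $\delta$ of $\theta-\theta^*$ modulo $2\pi$, and all $t\ge T$,*

$$
|\delta(t)|\le C(\ell_u+\ell_y)+8^{T-t}. \tag{21}
$$

*Moreover, if $h$ is the period in use at time $t\ge T$, then*

$$
|\delta|+h|\dot\delta|+h^2|\ddot\delta|+bh^2|i_d|\le C\beta Uh^3. \tag{22}
$$

*If $\varepsilon=\eta=0$, then $\delta$, $\dot\delta$, $\ddot\delta$ and $i_d$ tend to zero exponentially, and the estimates of $\theta,R,L,\varphi$ are exact at the end of every window.*

*Proof.* We take $U$ large and $h_0$ small. We then take $\varepsilon_0$ so small that $h_0$ satisfies (20) even with $\omega_{\min}$ replaced by $0$. We choose the lift so that $|\delta(t_1)-\hat\delta_1|\le\pi$ in the first stage. Then $|\delta(0)|\le2\pi+O(h_0)\le7$.

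*Step 1: removing the ripple.* On each window define

$$
\bar\delta(t)=\delta(t)-\rho\,\Big\langle j\zeta(t_k),W\Big(\frac{t-t_k}h\Big)\Big\rangle,\qquad\sigma=(\bar\delta,\dot{\bar\delta},\ddot{\bar\delta}).
$$

Since $W,W',W''$ vanish at the integers, $\sigma$ is continuous across windows and stages. At sampling times it equals $(\delta,\dot\delta,\ddot\delta)$. Write $N=N(\sigma)$.

Suppose that the premise of (18) holds at $t_k$. Since $h$ is small, $|\omega|\le\Omega$ and $|i|\le I$ on the following window. By (4), on that window

$$
\dot\sigma_3=\beta\langle j\zeta(t_k),v_k\rangle+g_0-\dddot\theta^*+O(h),\qquad\text{so that}\qquad|\dot\sigma_3|\le C\Gamma. \tag{23}
$$

*Step 2: one controlled window.* Let $k>2m$. Suppose that the premise of (18) has held at all sampling times so far, and that in the current stage

$$
|\hat\delta_{k'}-\delta(t_{k'})|\le\rho_0,\qquad1\le k'\le k. \tag{24}
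$$

Then (23) becomes $\dot\sigma_3=-(\beta/\beta_0)\Gamma s(\hat\sigma_k)+g$, with $|g|\le G$.

Taylor's formula, (23), (24) and $\rho_0\le\Gamma H^3$ give

$$
|\hat\sigma_{k,l}-\sigma_l(t_k)|\le C\Gamma H^{4-l}.
$$

Let $t$ be a time in the window at which $N\ge H$. Expanding backwards from $t$ and using Lemma 2a), we also get

$$
|\sigma_l(t_k)-\sigma_l(t)|\le C\Gamma HN^{3-l}.
$$

So Lemma 2c) applies with $M$, and hence $K$, depending only on $\kappa$. For small $h$,

$$
\dot N\le-c\qquad\text{whenever }KH\le N\le N_0+1. \tag{25}
$$

Next we integrate (5) over the window. The probe has zero mean, so

$$
i_d(t_{k+1})-i_d(t_k)=\frac hL\Big(-V\operatorname{sgn}\langle e^{j\hat\theta_k},y(t_k)\rangle+g_2\Big),\qquad|g_2|\le\frac V2 .
$$

Condition (20) forces $\eta=O(h^4)$. The argument of the sign thus differs from $i_d(t_k)$ by at most $\eta+I\rho_0\le Vh/L$. Distinguishing whether or not $|i_d(t_k)|>2Vh/L$, we obtain

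$$
|i_d(t_{k+1})|\le\max\Big\{|i_d(t_k)|-\frac{Vh}{2L},\ \frac{4Vh}L\Big\}. \tag{26}
$$

In a start-up window, the same computation gives $|i_d(t_{k+1})-i_d(t_k)|\le Vh/(2L)$.

*Step 3: the first stage.* The start-up lasts at most $3H=O(h)$. During it, $|\sigma|\le B$ and $|i_d|\le r+1$, so the premise of (18) holds.

We argue by induction on the windows. If the premise holds at $t_k$, we can use Lemma 3 with $S\ge\rho_0$ and $\mu\le c_*\varphi\rho_0^2$. For small $c_*$, it bounds the angle error at $t_{k+1}$ by $\rho_0$. Since $\delta$ changes by $O(h)$ per window, the nearest representative is the correct one. This proves (24) at index $k+1$. After the start-up, (25) and (26) carry the premise of (18) to $t_{k+1}$, which completes the induction.

By (25) and (26), there is an integer $T$, depending only on the data, such that from time $T$ on, and for as long as the stage lasts,

$$
N\le KH,\qquad|i_d(t_k)|\le4Vh/L. \tag{27}
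$$

*Step 4: later stages.* Suppose that a stage ends with (27). In terms of the halved period, the next stage starts with $N\le2KH$ and $|i_d|\le8Vh/L$.

During its start-up, Lemma 2a) and (23) give $|\sigma_l|\le C\Gamma H^{4-l}$. By Lemma 2b) and the start-up bound on $i_d$,

$$
N\le K'H,\qquad|i_d(t_k)|\le(9+m)Vh/L\le Ah/L_0. \tag{28}
$$

Here $K'\ge K$ depends only on $\kappa$. The last inequality holds for $U$ large, because $m\le2(A/V)^{1/3}$.

Whenever (28) holds at $t_k$, so does the premise of (18), and $h|\dot\delta(t_k)|\le C\Gamma H^3\le C\rho_0$. Since $|\dot\theta^*|\ge\omega_{\min}$, the quantity $S=\rho+h|\omega(t_k)|$ of Lemma 3 satisfies

$$
\rho_0+h\omega_{\min}\le CS .
$$

Condition (20) then gives $\mu\le Cc_*\varphi\rho_0S\le Cc_*\varphi S^2$. None of these constants depends on $c_*$. We can therefore fix $c_*=c_*(\kappa)$ so small that Lemma 3 applies and bounds the angle error by $\rho_0$.

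Since $\delta$ is now small, restarting from $\hat\delta_0=0$ selects the same lift. The induction of Step 3 therefore preserves (24) and (28) throughout the stage. By (25) and (26), the bounds (27) are restored within a time $O(h)<1$. So the argument applies to all stages.

*Step 5: accuracy.* Lemma 2a), (27), (28) and the definition of $\bar\delta$ give the bounds on $\delta,\dot\delta,\ddot\delta$ in (22). The bound on $i_d$ follows from (27), (28) and (5).

In any later stage that is not the last, $h\le h_02^{T-t}$. For small $h_0$, (22) then gives $|\delta|\le8^{T-t}$. If $\varepsilon=\eta=0$, there is no last stage, and the final claims follow from (22) and Lemma 3.

Otherwise there is a last stage, and $h/2$ violates (20). This gives

$$
\varepsilon h+L\eta\ge c\varphi\rho(\rho+h\omega_{\min}).
$$

If $L\eta\ge\varepsilon h$, then $\rho\le C\ell_y$. If not, we use $\rho/h=\rho^{2/3}(\beta A)^{1/3}$ to obtain

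$$
\rho\,\omega_{\min}\le C\varepsilon/\varphi,\qquad\rho^{5/3}(\beta U)^{1/3}\le C\varepsilon/\varphi .
$$

The second inequality says that $\rho\,\omega_c\le C\varepsilon/\varphi$. Hence $\rho\le C\ell_u$. In both cases (22) yields (21). ∎

**Remark.** For a fixed voltage limit, the bound on the initial speed cannot be removed. Take $n=0$, $i(0)=0$ and $d\equiv-D(0)$. The stator flux $\Psi=Li+x$ obeys

$$
\dot\Psi=-\tfrac RL(\Psi-x)+u,\qquad\text{so that}\qquad|\Psi|\le\varphi+LU/R. \tag{29}
$$

Since $bi_q=\beta\langle j\zeta,\Psi\rangle$, the quantity $\omega-\beta\langle\zeta,\Psi\rangle/\omega$ has derivative $D(0)+O(1/\omega)$ for large $\omega$. From a large enough initial speed, the rotor thus runs away under every input.

## 5 Optimality

The lower bounds hold for a single, perfectly known machine. The idea is that a small load can slowly drag the rotor away from the reference while the errors hide the displacement.

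**Theorem 2.** *Fix $R,L,\varphi,b,U>0$ and the bounds $r,D$ of Assumption 2. There is $\ell_*>0$, depending only on these quantities, with the following property.*

*Let $\theta^*(t)=\omega_{\min}t$, with $\omega_{\min}\in[0,r]$. Take any controller, which may depend on all these quantities and on $\varepsilon,\eta$. Let $\mathrm{Err}$ be its worst-case error over the loads, initial conditions and errors of Assumptions 2–3. Let $\bar\omega=\limsup_{t\to\infty}|\omega(t)|$ along a nominal solution, that is, one with zero initial state and $d=n=\nu=0$. Then:*

*a) either $\mathrm{Err}\ge\ell_*$, or $\mathrm{Err}\cdot\bar\omega\ge\varepsilon/(3\varphi)$;*

*b) $\mathrm{Err}\ge\min\{\ell_*,\ell_u/7\}$;*

*c) if $\omega_{\min}=0$, then $\mathrm{Err}\ge\min\{\ell_*,\ell_y/3\}$.*

*Proof.* Here $O(\cdot)$ depends only on the quantities fixed in the first sentence of the theorem. We take $\ell_*\le\pi/4$ small. Suppose that $\mathrm{Err}<\ell\le\ell_*$, and consider the nominal solution.

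*Step 1: the nominal speed.* By (29), $|i|\le I_0:=U/R+2\varphi/L$. A suitable lift $\delta$ of the error eventually satisfies $|\delta|\le\ell$. Also $|\ddot\delta|\le bI_0$, so Taylor's formula gives

$$
\bar v:=\limsup_{t\to\infty}|\dot\delta|\le2\sqrt{bI_0\ell}.
$$

In particular, $\omega$ and $di/dt$ are eventually $O(1)$. We claim that

$$
\bar\omega\le2\omega_{\min}+2\ell^{2/3}(\beta U)^{1/3}. \tag{30}
$$

Since $\bar\omega\le\omega_{\min}+\bar v$, this is clear if $\bar v\le\omega_{\min}$.

Otherwise $\bar\omega\le2\bar v=O(\sqrt{\ell_*})$. The electrical equation gives $\limsup R|i|\le U+\varphi\bar\omega$. For small $\ell_*$, (4) then shows that eventually $|\dddot\delta|\le3\beta U$. As in the Landau–Kolmogorov inequality, a central difference of step $\tau$ gives

$$
\bar v\le\ell/\tau+\beta U\tau^2/2 .
$$

The choice $\tau=(\ell/(\beta U))^{1/3}$ proves (30).

*Step 2: two indistinguishable solutions.* Take a large time $t_*$ and a small $\iota\in(0,\ell]$. Let $\Delta$ be a smooth nondecreasing function that vanishes for $t\le t_*$ and eventually equals $3\ell$. By making it rise slowly, we can bound its first three derivatives by $\iota$. Put

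$$
\tilde\theta=\theta+\Delta,\qquad z=\varphi(e^{j\tilde\theta}-e^{j\theta}).
$$

Then $|\tilde\theta-\theta^*|_{2\pi}\ge2\ell$ eventually, and

$$
|\dot z|\le\varphi\Big(3\ell\sup_{t\ge t_*}|\omega|+\iota\Big). \tag{31}
$$

Let $w$ solve $L\dot w=-Rw-\dot z$ with $w(0)=0$. Consider two choices of current and errors:

$$
\text{(V)}\quad(\tilde\imath,\tilde n,\tilde\nu)=(i,\dot z,0),\qquad\qquad
\text{(I)}\quad(\tilde\imath,\tilde n,\tilde\nu)=(i+w,0,-w).
$$

In both cases the electrical equation holds with angle $\tilde\theta$ and the nominal input $u$. The measurement also equals the nominal one, so the controller does produce this input.

The mechanical equation holds with the load

$$
\tilde d(t)=b\langle je^{j\tilde\theta},\tilde\imath\rangle-b\langle je^{j\theta},i\rangle-\ddot\Delta .
$$

This load vanishes up to $t_*$. Afterwards $z,\dot z,w,\dot w$ are $O(\ell)$, while $i$, $di/dt$ and $\omega$ are $O(1)$. So $\tilde d$ and its Lipschitz constant are $O(\ell)$. For small $\ell_*$ both are at most $D(0)$, and the load is admissible.

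We have thus built two closed-loop solutions whose asymptotic error exceeds $\mathrm{Err}$. Each must violate the bounds of Assumption 3.

*Step 3: voltage errors.* Apply this to (V), and let $t_*\to\infty$ and $\iota\to0$ in (31). We obtain

$$
3\varphi\ell\,\bar\omega\ge\varepsilon. \tag{32}
$$

Letting $\ell$ decrease to $\mathrm{Err}$ proves a).

If b) fails, then $\varepsilon>0$ and we may take $\ell=\min\{\ell_*,\ell_u/7\}$. Then $\ell\le\varepsilon/(\varphi\omega_c)$, which is equivalent to $\ell^{2/3}(\beta U)^{1/3}\le\omega_c$. By (30),

$$
3\varphi\ell\,\bar\omega\le6\varphi\ell\,(\omega_{\min}+\omega_c)\le6\varepsilon/7 .
$$

This contradicts (32).

*Step 4: current errors.* Let $\omega_{\min}=0$, so that $e^{j\theta}=e^{j\delta}$. Split $z=z_1+z_2$, with

$$
z_1=\varphi(e^{j\Delta}-1),\qquad z_2=\varphi(e^{j\delta}-1)(e^{j\Delta}-1).
$$

Then $|\dot z_1|\le\varphi\iota$ and $|z_2|\le3\varphi\ell^2$. Split $w=w_1+w_2$ accordingly.

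The first part satisfies $|w_1|\le\varphi\iota/R$. For the second, $F=Lw_2+z_2$ solves $\dot F=-(R/L)(F-z_2)$ with $F(0)=0$. So $|F|\le3\varphi\ell^2$, and

$$
|w|\le\varphi\iota/R+6\varphi\ell^2/L .
$$

If c) fails, then $\eta>0$ and we may take $\ell=\min\{\ell_*,\ell_y/3\}$. For small $\iota$ we get $|w|\le\eta$. Thus (I) satisfies Assumption 3, a contradiction. ∎

The two theorems combine as follows.

**Corollary 1.** *Let $\mathrm{Err}^\star$ be the infimum, over all controllers, of the worst-case error over all machines, references, loads, initial conditions and errors allowed by Assumptions 1–3. Let $U\ge U_0$, and let $\varepsilon,\eta$ be small, depending on the data and $U$. Then*

$$
\mathrm{Err}^\star\asymp\frac{\varepsilon}{\varphi(\omega_{\min}+\omega_c)}\quad\text{if }\eta=0,
\qquad\qquad
\mathrm{Err}^\star\asymp\frac{(\varepsilon/\varphi)^{3/5}}{(\beta U)^{1/5}}+\Big(\frac{L\eta}{\varphi}\Big)^{1/2}\quad\text{if }\omega_{\min}=0 .
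$$

*Here $\asymp$ denotes upper and lower bounds with constants depending only on $\kappa$. The parameters may be those of any machine in the class.*

*Proof.* The scales (6) vary over the class by factors that depend only on $\kappa$. Theorem 1 gives the upper bounds. For small errors we have $\ell_u,\ell_y\le\ell_*$, and Theorem 2 gives the lower bounds. ∎

Part a) of Theorem 2 shows how far the torque-free injection of [10] can be taken. Suppose that a controller brings the nominal rotor to rest, so that $\bar\omega=0$. Then its worst-case error is at least $\ell_*$ for every $\varepsilon>0$, whatever it injects along the flux axis.

More generally, a controller with $\mathrm{Err}\le M\ell_u<\ell_*$ at standstill must keep the rotor vibrating with $\bar\omega\ge\omega_c/(3M)$. When $\eta=0$, (22) and $\rho\le C\ell_u$ show that our scheme eventually has $|\dot\delta|\le C\omega_c$. Its speed ripple is therefore also of the smallest order compatible with optimal accuracy.

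## 6 Numerical Illustration

We evaluate the scales (6) for the motor used in [10], which has $p=12$, $\varphi=1.309$ mWb, $L=30.62\ \mu$H and $J=1.4\times10^{-4}$ kg m². With $U=12$ V, this gives $\beta U\approx7.9\times10^8\ \mathrm{s}^{-3}$. In the table, angles are electrical and speeds in rpm are mechanical.

| $\varepsilon$ | $\omega_c$ | $\ell_u$ at standstill | $\ell_u$ at 3500 rpm |
|---|---|---|---|
| 50 mV | 259 rad/s (206 rpm) | 0.148 rad | 0.0082 rad |
| 5 mV | 103 rad/s (82 rpm) | 0.037 rad | 0.00085 rad |

Reducing the voltage error tenfold reduces $\ell_u$ almost tenfold at speed, but only about fourfold at rest. These figures are evaluations of (6), not simulations. We have not computed the constants $C$, $U_0$, $\varepsilon_0$ and $\ell_*$ for this motor, so the table indicates scales and is not a certified accuracy.

## 7 Conclusions and Future Works

A non-salient PMSM with interval-bounded parameters and an unknown Lipschitz load can track smooth position references through reversals and standstill, using only its currents. This holds on any bounded set of initial conditions, for a large enough voltage limit and small enough errors. The resulting accuracy has the optimal order at every speed under voltage errors. When standstill is allowed, it also has the optimal order under combined voltage and current errors. In these cases, exact knowledge of the machine would gain only a constant factor.

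Several questions remain open. Our constants are not optimized, and the least sufficient voltage limit is not identified. The current-error term is not claimed to be sharp when $\omega_{\min}>0$. The observer solves a small non-convex problem in every window, so a recursive version with the same accuracy would be useful. Discontinuous friction, which can stop the rotor from responding to the probe, requires a separate analysis.
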